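# Between Multiplicative and Newton Updates: Minimax Online Regression on ℓ₁ and Trace-Norm Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal regret for online linear regression on the $\ell_1$ ball was identified by Gerchinovitz and Yu through an exponential-time algorithm. We attain it in polynomial time, up to a universal constant, for every radius, horizon and dimension $d\ge2$. Our algorithm combines an entropy whose slope saturates with a log-determinant term that is periodically restarted. It applies without change to matrices. Together with a new lower bound, it determines the minimax regret on the trace-norm ball of square matrices, and for exp-concave losses on both balls. It also determines the minimax regret for online learning of quantum states under the square loss, which answers a question of Aaronson, Chen, Hazan, Kale and Nayak.

## 1 Introduction

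An online learner facing the square loss can exploit either the shape of its domain or the curvature of its losses. On the unit $\ell_1$ ball in $\mathbb R^d$, multiplicative updates do the former and have regret $O(\sqrt{T\log d})$ after $T$ rounds (Kivinen and Warmuth, 1997). Second-order methods do the latter and have regret $O(d\log T)$ (Vovk, 2001; Hazan et al., 2007).

The smaller of these two bounds is not optimal. Gerchinovitz and Yu (2014) showed that the right rate for $\log d\le T\le d^2$ is $\sqrt{T\log(1+d/\sqrt T)}$. Their optimal algorithm runs exponential weights over a net of exponential size, while their efficient algorithms keep the factor $\sqrt{\log d}$. For instance, when $d=\sqrt{T\log T}$, the efficient guarantees are no better than $\sqrt{T\log T}$, and the optimum is $\sqrt{T\log\log T}$. To our knowledge, no polynomial-time algorithm was known to attain the optimal rate.

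For matrices the rate itself was unknown. Aaronson et al. (2018) proved that $d$-dimensional quantum states can be learned with regret $O(\sqrt{T\log d})$. They showed that this is tight for the absolute loss and asked for the optimal regret under the square loss.

We settle both problems with one algorithm. For quantum states, and for the unit trace-norm ball of $d\times d$ matrices, we show that the minimax regret has order

$$
\begin{cases}
\min\{T,\sqrt{T\log d}\}, & T\le d^2,\\
\sqrt{T\log(1+d^2/\sqrt T)}, & d^2\le T\le d^4,\\
d^2\log(1+\sqrt T/d^2), & T\ge d^4.
\end{cases}
$$

The factor $\log d$ in the multiplicative bound counts the scales that a weight crosses on its way from $1/d$ to $1$. Our regularizer stops charging for new scales once a weight is large. Large weights are then only weakly stabilized, and the curvature of the losses has to make up the difference. The difficulty is that the set of large weights keeps changing, and for matrices it also rotates. We track it with a log-determinant term in the objective. This term is not convex, but the regularizer outweighs its concavity as long as the term uses only recent gradients.

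**Related work.** The matrix multiplicative update is due to Tsuda et al. (2005). Ghai et al. (2020) introduced hypentropy, whose update is additive for small weights and multiplicative for larger ones. Our regularizer uses the same transition and adds a third regime. Adding the volumetric barrier of Vaidya (1996) to follow-the-regularized-leader is an idea of Jézéquel et al. (2022), which Tseng et al. (2023) extended to quantum states. Those works treat the logarithmic loss, and their bounds are linear in the number of parameters. A logarithm of $d^2$ over a budget also appears in the exponentially large relative-entropy nets of Dadush et al. (2022).

In its main ranges, the vector lower bound is known from Tsybakov (2003), Gerchinovitz and Yu (2014), and Vovk (2001). Our lower bounds estimate the offset Rademacher complexity of Rakhlin and Sridharan (2014). One adapts the orthogonal adversary of Abernethy et al. (2008); see also Chen et al. (2026) on adaptive features in dimension at least two. The other is a version for subspaces of the phased adversary of Ben-David et al. (2009).

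**Organization of paper.** Sec. 2 states the main theorem. Sec. 3 introduces the regularizer. Sec. 4 studies the log-determinant term and analyzes the algorithm. Sec. 5 proves the lower bounds, and Sec. 6 treats exp-concave losses and quantum states.

## 2 Problem Setting

**Notation.** For matrices, $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the trace, Frobenius and spectral norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We identify vectors with diagonal matrices. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

Let $\mathbb M$ be the space of real $n\times n$ block-diagonal matrices with blocks of size $b$. It has dimension $bn$. Let $\mathbb S$ be its subspace of symmetric matrices. Calligraphic letters denote linear operators on $\mathbb M$, and $\operatorname{Tr}$ is their trace. We use the operators

$$
(A\otimes C)(B)=ABC^\top,\qquad [B](C)=\langle B,C\rangle B .
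$$

For $A\in\mathbb M$ and $B,C\in\mathbb S$,

$$
\operatorname{Tr}(A\otimes I)=\operatorname{Tr}(I\otimes A)=b\operatorname{tr}A,\qquad
\operatorname{Tr}\big([B]\circ(A\otimes C)\big)=\operatorname{tr}(BABC). \tag{1}
$$

**Online regression.** In round $t$ the learner sees a feature $x_t$ with $\|x_t\|_\infty\le1$, predicts $\hat y_t\in\mathbb R$, and then sees $y_t\in[-1,1]$. Its regret is

$$
\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{\|u\|_1\le U}\sum_{t=1}^T(\langle u,x_t\rangle-y_t)^2 .
$$

Other bounds on features and labels reduce to these by scaling. In the *vector problem*, $u,x_t\in\mathbb R^d$ and we set $D=D(d)=d$. In the *matrix problem*, $u,x_t\in\mathbb R^{d\times d}$ and $D=D(d)=d^2$. Let $R_T^*$ be the minimax regret, and define

$$
\psi_d(\nu)=
\begin{cases}
\sqrt{\log(1+\min\{d,1/\nu\})}, & 0<\nu\le1,\\
\log(1+\nu)/\nu, & \nu>1 .
\end{cases}
$$

Multiplying $d$ or $\nu$ by a constant changes $\psi_d(\nu)$ by at most a constant factor.

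**Theorem 1 (Minimax Regret).** *In both problems, for all $d\ge2$, $T\ge1$ and $U>0$,*

$$
R_T^*\asymp\min\Big\{T,\ UT,\ U\sqrt T\,\psi_d\big(U\sqrt T/D\big)\Big\}.
$$

*The upper bound is attained by a deterministic algorithm that uses $\operatorname{poly}(d,\log T,|\log U|)$ real operations per round.*

**Curved regret.** The algorithm solves the following auxiliary problem. Fix $\alpha>0$ and a nonempty closed convex subset $K$ of

$$
K_0=\{Z\in\mathbb S: Z\succeq0,\ \operatorname{tr}Z\le1\}.
$$

In round $t$ the learner plays $Z_t\in K$ and receives $G_t\in\mathbb S$ with $\|G_t\|_\infty\le1$. We measure it with the quadratic surrogate of Hazan et al. (2007):

$$
\mathrm{CR}_T=\max_{Z\in K}\sum_{t=1}^T\Big(\langle G_t,Z_t-Z\rangle-\frac\alpha2\langle G_t,Z_t-Z\rangle^2\Big).
$$

## 3 Saturating Entropy

Our regularizer is the negative Bose–Einstein entropy, evaluated at a shifted and scaled argument.

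**Definition 2 (Saturating Entropy).** Let $\phi(p)=p\log p-(p+1)\log(p+1)$. For positive definite $P\in\mathbb S$, let

$$
\Phi(P)=\operatorname{tr}\phi(P)=-n-\int_0^1\log\det(P+sI)\,ds .
$$

Given $\beta>0$ and $Z\in K_0$, set $P(Z)=\beta(I+nZ)$ and $\Psi(Z)=D_\Phi(P(Z)\,\|\,\beta I)$, where $D_\Phi$ is the Bregman divergence.

We have $\phi'(p)=\log\frac p{p+1}$ and $1/\phi''(p)=p(p+1)$. For small $\beta$, an eigenvalue $z$ of $Z$ therefore passes through three regimes.

| Range | Inverse curvature | Behavior |
|---|---|---|
| $z\ll 1/n$ | constant | additive |
| $1/n\ll z\ll 1/(\beta n)$ | proportional to $z$ | multiplicative |
| $z\gg 1/(\beta n)$ | proportional to $z^2$ | logarithmic barrier |

Only the middle regime contributes a logarithm to the diameter.

**Lemma 3.** *For $Z\in K_0$, we have $0\le\Psi(Z)\le\beta n\log(1+\min\{n,1/\beta\})$.*

*Proof.* The eigenvalues $p_i$ of $P(Z)$ lie in $[\beta,\beta(1+n)]$ and satisfy $\sum_i(p_i-\beta)\le\beta n$. Also $\Psi(Z)=\sum_i\int_\beta^{p_i}(\phi'(p)-\phi'(\beta))\,dp$. The integrand lies between $0$ and

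$$
\phi'(\beta(1+n))-\phi'(\beta)=\log\Big(1+\frac n{1+\beta+\beta n}\Big).\qquad\blacksquare
$$

From now on, for positive definite $P\in\mathbb S$ and $H\in\mathbb S$, we write

$$
Q=P+I,\qquad \mathcal V=P\otimes Q,\qquad \|H\|_P^2=\nabla^2\Phi(P)[H,H].
$$

The next lemma lets the Kronecker product $\mathcal V$ stand in for the inverse Hessian.

**Lemma 4.** *For $H\in\mathbb S$, we have $\operatorname{tr}((Q^{-1}H)^2)\le\|H\|_P^2$. Moreover, there is $\Gamma\in\mathbb M$ with*

$$
\tfrac12(\Gamma+\Gamma^\top)=H,\qquad\langle\Gamma,\mathcal V^{-1}\Gamma\rangle\le\|H\|_P^2 .
$$

*Proof.* Diagonalize $P$ within each block, with eigenvalues $p_i$, and let $q_i=p_i+1$. Then $\|H\|_P^2=\sum_{i,j}c_{ij}H_{ij}^2$, where

$$
c_{ij}=\int_0^1\frac{ds}{(p_i+s)(p_j+s)}=\frac{\log(p_iq_j)-\log(p_jq_i)}{p_iq_j-p_jq_i}.
$$

The last expression is read as a limit when $p_i=p_j$. The integral gives $c_{ij}\ge1/(q_iq_j)$, which proves the first claim.

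The logarithmic mean is at most the arithmetic mean, so $c_{ij}\ge2/(p_iq_j+p_jq_i)$. Take $\Gamma_{ij}=2H_{ij}p_iq_j/(p_iq_j+p_jq_i)$. Its symmetric part is $H$. Pairing $(i,j)$ with $(j,i)$ gives

$$
\langle\Gamma,\mathcal V^{-1}\Gamma\rangle=\sum_{i,j}\frac{\Gamma_{ij}^2}{p_iq_j}=\sum_{i,j}\frac{2H_{ij}^2}{p_iq_j+p_jq_i}\le\|H\|_P^2.\qquad\blacksquare
$$

## 4 Volumetric Correction

Call a list $A_1,\dots,A_m\in\mathbb S$ *admissible* if $\sum_s\|A_s\|_\infty^2\le b$. In the algorithm it will consist of recent gradients, suitably scaled. For such a list, let

$$
\mathcal A=\sum_s[A_s],\qquad
\Lambda_{\mathcal A}(P)=\log\det\big(\mathcal I+\mathcal A^{1/2}\mathcal V\mathcal A^{1/2}\big).
$$

We show that $\Lambda_{\mathcal A}$ is small, that $\Phi$ controls its concavity, and that its increments vary slowly with $P$.

### 4.1 Sums of Symmetric Matrices

All three properties rest on one inequality. It uses symmetry to exchange the two factors of $\mathcal V$.

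**Lemma 5.** *Suppose $B_1,\dots,B_l\in\mathbb S$ satisfy $\sum_j[B_j]\preceq\mathcal V^{-1}$ and $\sum_jB_j^2\preceq bI$. Then*

$$
\sum_jB_jPB_j\preceq bQ^{-1},\qquad\sum_jB_jQB_j\preceq3bQ^{-1}.
$$

*Proof.* Let $C\in\mathbb S$ be positive semidefinite. Then so are $P\otimes C$ and $C\otimes Q$, and (1) gives

$$
\begin{aligned}
\sum_j\operatorname{tr}(B_jPB_jC)&\le\operatorname{Tr}(\mathcal V^{-1}(P\otimes C))=b\operatorname{tr}(Q^{-1}C),\\
\sum_j\operatorname{tr}(B_jCB_jQ)&\le\operatorname{Tr}(\mathcal V^{-1}(C\otimes Q))=b\operatorname{tr}(P^{-1}C).
\end{aligned}
$$

The first line proves the first claim. The second shows that $M=\sum_jB_jQB_j$ satisfies $M\preceq bP^{-1}$. Since $Q=P+I$, we also have $M\preceq bQ^{-1}+bI\preceq2bI$. Hence

$$
M^{1/2}QM^{1/2}=M^{1/2}PM^{1/2}+M\preceq3bI,
$$

which is equivalent to the second claim. ∎

### 4.2 Concavity and Size

**Lemma 6.** *For every admissible list, $H\in\mathbb S$ and $Z\in K_0$,*

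$$
\nabla^2\Lambda_{\mathcal A}(P)[H,H]\ge-14b\|H\|_P^2,\qquad
0\le\Lambda_{\mathcal A}(P(Z))\le6bn\log(1+\beta).
$$

*Proof.* Let $\mathcal N=\mathcal A^{1/2}(\mathcal I+\mathcal A^{1/2}\mathcal V\mathcal A^{1/2})^{-1}\mathcal A^{1/2}$. Then $\mathcal N\preceq\mathcal V^{-1}$ and $0\preceq\mathcal N\preceq\mathcal A$. The range of $\mathcal N$ lies in $\mathbb S$, so $\mathcal N=\sum_j[B_j]$ for some $B_j\in\mathbb S$. Testing $\mathcal N\preceq\mathcal A$ against $C\otimes I$ for $C\succeq0$ gives $\sum_jB_j^2\preceq\sum_sA_s^2\preceq bI$. Thus Lemma 5 applies.

In direction $H$, the derivatives of $\mathcal V$ are $\mathcal V'=H\otimes Q+P\otimes H$ and $\mathcal V''=2H\otimes H$. Write $|\mathcal C|$ for the Frobenius norm of $\mathcal N^{1/2}\mathcal C\mathcal N^{1/2}$. Then

$$
\Lambda_{\mathcal A}'=\operatorname{Tr}(\mathcal N\mathcal V'),\qquad
\Lambda_{\mathcal A}''=2\sum_j\operatorname{tr}(B_jHB_jH)-|\mathcal V'|^2 .
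$$

We bound three terms. First, apply $|\operatorname{tr}(C^2)|\le\|C\|_2^2$ to $C=Q^{1/2}B_jHQ^{-1/2}$. Lemmas 5 and 4 give

$$
\sum_j|\operatorname{tr}(B_jHB_jH)|\le\operatorname{tr}\Big(HQ^{-1}H\sum_jB_jQB_j\Big)\le3b\|H\|_P^2 .
$$

Second, using $\mathcal N\preceq\mathcal V^{-1}$ twice,

$$
|P\otimes H|^2\le\operatorname{Tr}\big((\mathcal V^{-1}(P\otimes H))^2\big)=b\operatorname{tr}((Q^{-1}H)^2)\le b\|H\|_P^2 .
$$

Third, take $\Gamma$ from Lemma 4. The operator $H\otimes Q$ is the self-adjoint part of $\Gamma\otimes Q$. Using $\mathcal N\preceq\mathcal V^{-1}$ once and then Lemma 5,

$$
|H\otimes Q|^2\le|\Gamma\otimes Q|^2
\le\operatorname{Tr}\big(\mathcal N(\Gamma^\top P^{-1}\Gamma\otimes Q)\big)
\le3b\operatorname{tr}(\Gamma^\top P^{-1}\Gamma Q^{-1})\le3b\|H\|_P^2 .
$$

Since $6+(1+\sqrt3)^2<14$, the first claim follows.

For the size, note that $\operatorname{Tr}\mathcal A=\sum_s\|A_s\|_2^2\le bn=\dim\mathbb M$. By the AM–GM inequality,

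$$
\Lambda_{\mathcal A}(\beta I)\le bn\log(1+\beta(1+\beta))\le2bn\log(1+\beta).
$$

Now move from $\beta I$ to $P(Z)$ in direction $H=\beta nZ\succeq0$. Along this segment $Q\succeq(1+\beta)I$, so Lemma 5 gives

$$
\Lambda_{\mathcal A}'=\operatorname{tr}\Big(H\sum_jB_j(P+Q)B_j\Big)\le\frac{4bn\beta}{1+\beta}\le4bn\log(1+\beta).
$$

Integrating gives the upper bound. Nonnegativity is immediate. ∎

### 4.3 Stability of the Leverage

We can write $\Lambda_{\mathcal A}=\log\det\mathcal V+\log\det(\mathcal V^{-1}+\mathcal A)$. Appending a matrix $A$ to the list therefore increases $\Lambda_{\mathcal A}$ by $\log(1+h)$, where

$$
h(P)=\langle A,(\mathcal V^{-1}+\mathcal A)^{-1}A\rangle
$$

is the leverage of $A$. After a hyperbolic change of variable, the leverage is Lipschitz in the local norm.

**Lemma 7.** *Suppose $A\ne0$ and the list $A_1,\dots,A_m,A$ is admissible. Let $\theta=\operatorname{arcsinh}\sqrt h$. For every $H\in\mathbb S$,*

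$$
\langle A,H\rangle^2\le h\,\big(\|H\|_P^2+\langle H,\mathcal AH\rangle\big),\qquad
\langle\nabla\theta(P),H\rangle^2\le2b\|H\|_P^2 .
$$

*Proof.* Take $\Gamma$ from Lemma 4. It has the same inner product as $H$ with every symmetric matrix. The first claim follows from Cauchy–Schwarz applied to $\langle A,\Gamma\rangle$ with the operator $\mathcal V^{-1}+\mathcal A$.

For the second, let $R=(\mathcal V^{-1}+\mathcal A)^{-1}A$ and

$$
B=\mathcal V^{-1}R=A-\sum_s\langle A_s,R\rangle A_s\in\mathbb S .
$$

Then $h=\langle B,\mathcal VB\rangle+\sum_s\langle A_s,R\rangle^2$. By Cauchy–Schwarz, $[B]\preceq h\mathcal V^{-1}$ and $\|B\|_\infty^2\le b(1+h)$. Applying Lemma 5 to the single matrix $B/\sqrt{1+h}$ yields

$$
0\preceq C:=B(P+Q)B\preceq4b(1+h)Q^{-1}.
$$

It follows that $CQC\preceq4b(1+h)C$. Also $\operatorname{tr}(PC)\le2\langle B,\mathcal VB\rangle\le2h$. Hence

$$
\langle C,\mathcal VC\rangle=\operatorname{tr}(PCQC)\le8bh(1+h).
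$$

The derivative of $h$ in direction $H$ is $h'=\langle B,\mathcal V'B\rangle=\langle C,H\rangle=\langle C,\Gamma\rangle$. Therefore $(h')^2\le8bh(1+h)\|H\|_P^2$. The claim follows since $\theta'=h'/(2\sqrt{h(1+h)})$. ∎

### 4.4 SEU Algorithm

The algorithm follows the regularized leader and restarts the volumetric term every $k$ rounds.

> **Algorithm 1: Saturating Entropy Update (SEU)**
>
> **Input:** domain $K\subseteq K_0$, curvature $\alpha>0$, epoch length $k\ge1$.
>
> Set $\beta=\alpha\sqrt k/(bn)$ and $\mathcal A=0$. For $t=1,\dots,T$:
>
> (a) Play the minimizer $Z_t$ over $K$ of $F(Z)=\sum_{s<t}f_s(Z)+80b\,\Psi(Z)+\Lambda_{\mathcal A}(P(Z))$.
>
> (b) Receive $G_t$ and set $f_t(Z)=\alpha\langle G_t,Z-Z_t\rangle+\frac{\alpha^2}2\langle G_t,Z-Z_t\rangle^2$.
>
> (c) Set $A_t=\sqrt{b/k}\,G_t$ and add $[A_t]$ to $\mathcal A$.
>
> (d) If $k$ divides $t$, reset $\mathcal A=0$.

The list holds at most $k$ matrices, so it is always admissible. The main step of the analysis is that the minimum of the objective can decrease only at a reset.

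**Lemma 8.** *Let $F$ be the objective in round $t$, and let $F^+$ be the objective after steps (b) and (c). Both are convex on $K$, and $\min_KF^+\ge\min_KF$.*

*Proof.* Let $Z^+$ minimize $F^+$. Set $H=P(Z^+)-P(Z_t)$ and $P_u=P(Z_t)+uH$ for $u\in[0,1]$. By the choice of $\beta$,

$$
\alpha\langle G_s,Z^+-Z_t\rangle=\sqrt b\,\langle A_s,H\rangle .
$$

Let $\mathcal A$ denote the operator before step (c). By Lemma 6, the second derivatives of $F$ and $F^+$ along the segment are both at least

$$
\sigma(u)=b\langle H,\mathcal AH\rangle+66b\|H\|_{P_u}^2 .
$$

The same computation on an arbitrary segment proves convexity.

If $G_t=0$ then $F^+=F$, so assume $G_t\ne0$. Let $h(u)$ and $\theta(u)$ be the quantities of Lemma 7 for $A=A_t$ at $P_u$, and let $\bar h$ and $\bar\theta$ be their maxima on $[0,1]$. Define

$$
x=\sqrt b\,\langle A_t,H\rangle,\qquad\tau=\tanh\bar\theta,\qquad
\omega=\int_0^1|\theta'(u)|\,du,\qquad S=\int_0^1\sigma(u)\,du .
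$$

Lemma 7 gives $\sigma(u)\ge x^2/\bar h$ and $S\ge32\omega^2$. Since $\tau^2=\bar h/(1+\bar h)$, completing the square gives

$$
x+\frac{x^2}2+\frac{x^2}{2\bar h}\ge-\frac{\tau^2}2. \tag{2}
$$

By Taylor's formula and the optimality of $Z_t$ and $Z^+$,

$$
F(Z^+)-F(Z_t)\ge\int_0^1(1-u)\sigma(u)\,du,\qquad
F^+(Z_t)-F^+(Z^+)\ge\int_0^1u\,\sigma(u)\,du. \tag{3}
$$

We have $F^+-F=f_t+\log(1+h)$, with $f_t(Z_t)=0$ and $f_t(Z^+)=x+x^2/2$. The function $\log(1+h)=2\log\cosh\theta$ is $2\tau$-Lipschitz in $\theta\in[0,\bar\theta]$. Adding the two inequalities in (3) therefore gives

$$
S\le-x-x^2/2+2\tau\omega .
$$

Subtract $S/2\ge x^2/(2\bar h)$ and apply (2). This gives $32\omega^2\le S\le\tau^2+4\tau\omega$, and so $\omega\le\tau/4\le\bar\theta/4$.

Thus $\theta(1)\ge3\bar\theta/4$. Since $\tanh$ is concave on $[0,\infty)$,

$$
\log(1+h(1))\ge\frac{h(1)}{1+h(1)}=\tanh^2\theta(1)\ge\frac9{16}\tau^2 .
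$$

Finally, (2) and the first inequality in (3) give

$$
F^+(Z^+)-F(Z_t)\ge\frac{x^2}{2\bar h}+x+\frac{x^2}2+\frac9{16}\tau^2\ge0.\qquad\blacksquare
$$

**Theorem 9 (Curved Regret).** *SEU satisfies*

$$
\mathrm{CR}_T\le80\sqrt k\,\log(1+\min\{n,1/\beta\})+\frac{6bn}\alpha\Big\lceil\frac Tk\Big\rceil\log(1+\beta). \tag{4}
$$

*Let $\nu=\alpha\sqrt T/(bn)$. Choosing $k=T$ if $\nu>1$, and $k=\lceil T/\psi_n(\nu)^2\rceil$ otherwise, yields*

$$
\mathrm{CR}_T\le250\sqrt T\,\psi_n(\nu).
$$

*Proof.* The minimum of the objective is initially nonnegative. By Lemma 8, steps (b) and (c) do not decrease it. By Lemma 6, a reset decreases it by at most $6bn\log(1+\beta)$. Reset once more at the end if the last epoch is incomplete. Then, for all $Z\in K$,

$$
\sum_{t=1}^Tf_t(Z)+80b\,\Psi(Z)\ge-6bn\lceil T/k\rceil\log(1+\beta).
$$

Since $\alpha\,\mathrm{CR}_T=\max_{Z\in K}\big(-\sum_tf_t(Z)\big)$, Lemma 3 gives (4).

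If $\nu>1$, then $\beta=\nu$ and (4) is at most $(80+6\log(1+\nu))\sqrt T/\nu$, which suffices.

If $\nu\le1$, let $L=\psi_n(\nu)^2\ge\log2$. When $T<L$, the trivial bound $\mathrm{CR}_T\le2T$ suffices. Otherwise $T/L\le k\le2T/L$ and $1/\beta\le\sqrt L/\nu$. The first logarithm in (4) is then at most $L+\log\max\{1,\sqrt L\}\le2L$. Also $\lceil T/k\rceil\le L+1\le2.5L$ and $(bn/\alpha)\log(1+\beta)\le\sqrt k$. Hence $\mathrm{CR}_T\le175L\sqrt k\le250\sqrt{TL}$. ∎

**Running time.** The objective is described by $O((bn)^2)$ numbers, and its value and gradient can be computed in polynomial time. It is strongly convex, since Lemma 4 gives $\|H\|_P\ge\|H\|_2/(1+\beta+\beta n)$ on the domain. Every set $K$ used below has an efficient separation oracle. The ellipsoid method therefore finds a point of $K$ within $\varepsilon$ of the minimizer, in trace norm, in $\operatorname{poly}(n,\log T,|\log\alpha|,\log(1/\varepsilon))$ operations.

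Suppose we play this point and center $f_t$ at it. The Hessian of $f_t$ is unchanged, and its values on $K$ change by at most $\alpha(1+2\alpha)\varepsilon$. Lemma 8 then holds up to this additive error, so the bound on $\mathrm{CR}_T$ grows by at most $(1+2\alpha)\varepsilon T$. For $\varepsilon=1/(T(1+2\alpha)^2)$, this affects only the constant.

### 4.5 Square Loss

We lift features in the usual way (Kivinen and Warmuth, 1997; Hazan et al., 2012):

$$
\tilde x=\operatorname{diag}(x,-x)\ \text{ for vectors},\qquad
\tilde x=\begin{pmatrix}0&x\\x^\top&0\end{pmatrix}\ \text{ for matrices}.
$$

Here $n=2d$, with $b=1$ for vectors and $b=2d$ for matrices. In both cases $bn\asymp D$ and $\|\tilde x\|_\infty=\|x\|_\infty$.

Define $w(Z)$ by $\langle w(Z),x\rangle=\langle Z,\tilde x\rangle$ for all $x$. By duality, $w$ maps $K_0$ into the unit ball of $\|\cdot\|_1$. It is also onto. For a vector, use its positive and negative parts. For a matrix with singular value decomposition $\sum_i\sigma_ia_ic_i^\top$, use $Z=\frac12\sum_i\sigma_i\binom{a_i}{c_i}\binom{a_i}{c_i}^{\top}$.

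*Proof of the upper bound in Theorem 1.* Predicting zero has regret at most $\min\{T,2UT\}$. For the third term, run SEU on $K_0$ with $\alpha=U/2$. Like Gerchinovitz and Yu (2014), we clip the prediction and modify the gradient. Let $p=U\langle Z_t,\tilde x_t\rangle$, and let $\hat y_t$ be $p$ clipped to $[-1,1]$. Set

$$
e=\hat y_t-y_t,\qquad\Delta=p-y_t,\qquad\delta=2e^2/\Delta,\qquad G_t=\delta\tilde x_t/4,
$$

with $\delta=0$ if $\Delta=0$. Since $|e|\le\min\{2,|\Delta|\}$, we have $\|G_t\|_\infty\le1$.

For every real $s$,

$$
e^2-(\Delta-s)^2\le\delta s-\delta^2s^2/16. \tag{5}
$$

This is clear if $\Delta=0$. Otherwise the right side minus the left side equals

$$
\Big(1-\frac{e^2}{\Delta^2}\Big)(s-\Delta)^2+\frac{e^2}{\Delta^2}\Big(1-\frac{e^2}4\Big)s^2\ge0 .
$$

For a comparator $u=Uw(Z)$, take $s=U\langle\tilde x_t,Z_t-Z\rangle$. The left side of (5) is the regret in round $t$. The right side is $4U$ times the $t$-th term of the curved regret. The total regret is thus at most $4U\,\mathrm{CR}_T$, and Theorem 9 completes the proof. ∎

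## 5 Lower Bounds

Let the labels be independent uniform signs. Features may depend on earlier labels and on independent randomness. Every learner then has expected loss at least $T$, so

$$
R_T^*\ge\mathbb E\max_{\|u\|_1\le U}\sum_{t=1}^T\big(2y_t\langle u,x_t\rangle-\langle u,x_t\rangle^2\big). \tag{6}
$$

Rounds that a construction leaves unused receive the zero feature.

Both constructions use the following *designs*. For each power of two $m\ge2$, there are $D(m)/2$ symmetric, traceless $m\times m$ matrices that square to $I$ and are pairwise orthogonal under $\langle\cdot,\cdot\rangle$.

- In the vector problem they must be diagonal. Take nonconstant rows of the Sylvester–Hadamard matrix.
- In the matrix problem, take tensor products of the real Pauli matrices $I,\sigma_x,\sigma_z,\sigma_x\sigma_z$ in which the last appears an even number of times. Apart from the identity, there are $m(m+1)/2-1\ge m^2/2$ of them.

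Let $d_0$ be the largest power of two that is at most $d$. We work in the first $d_0$ coordinates and write $\nu=U\sqrt T/D$.

### 5.1 Orthogonal Planes

**Lemma 10.** $R_T^*\gtrsim\min\{T,\ D\log(1+\nu)\}$.

*Proof.* First consider $k$ rounds in $\mathbb R^2$, with Euclidean bounds $\gamma$ on the features and $\rho$ on the comparator. Set

$$
z=\log(1+\rho\gamma\sqrt k),\qquad h=z/k,\qquad\lambda=z/\rho^2 .
$$

For features $\xi_t$, let $C_t=\lambda I+\sum_{i\le t}\xi_i\xi_i^\top$ and $s_t=\sum_{i\le t}y_i\xi_i$. Choose $\xi_t$ orthogonal to $C_{t-1}^{-1}s_{t-1}$, scaled so that $\xi_t^\top C_{t-1}^{-1}\xi_t=h$.

Then $C_t\preceq(1+h)C_{t-1}$, so $C_t\preceq\lambda e^zI$ for all $t\le k$. Since $ze^{z/2}\le e^z-1$, we get $\|\xi_t\|_2^2\le h\lambda e^z\le\gamma^2$.

By the Sherman–Morrison formula, $s_t^\top C_t^{-1}s_t$ grows by exactly $h/(1+h)$ in each round. Thus $v=C_k^{-1}s_k$ satisfies $\lambda\|v\|_2^2\le s_k^\top C_k^{-1}s_k\le z$, which means $\|v\|_2\le\rho$. Moreover,

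$$
\sum_{t=1}^k\big(2y_t\langle v,\xi_t\rangle-\langle v,\xi_t\rangle^2\big)\ge s_k^\top C_k^{-1}s_k=\frac z{1+z/k}\ge\frac12\min\{k,z\}.
$$

The design of order $d_0$, together with the identity, contains at least $D(d_0)/4\ge D/16$ disjoint pairs $(E_j,E_j')$. Let $J=\min\{T,\lceil D/16\rceil\}$. Run $J$ planar games one after another, with $k=\lfloor T/J\rfloor$, $\gamma=1/\sqrt2$ and $\rho=U/\sqrt J$. In game $j$, present the planar feature $(a,a')$ as $aE_j+a'E_j'$, which has spectral norm at most $1$.

Let $v_j$ be the comparator of game $j$, and set $u=d_0^{-1}\sum_j(v_{j,1}E_j+v_{j,2}E_j')$. By orthogonality, $u$ makes the same predictions as $v_j$ in game $j$. Also $\|u\|_1\le\sqrt{d_0}\,\|u\|_2\le U$. Since $k\ge T/(2J)$, (6) gives

$$
R_T^*\ge\tfrac12\min\Big\{T/2,\ J\log\big(1+U\sqrt T/(2J)\big)\Big\}.
$$

If $J=\lceil D/16\rceil$, the claim follows. If $J=T$, the bound is of order $\min\{T,U\sqrt T\}$, and $U\sqrt T\ge D\log(1+\nu)$. ∎

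### 5.2 Nested Subspaces

The second construction supplies the logarithm for small $\nu$. It repeatedly keeps the better half of a subspace. It stops while that subspace is still large, so that the comparator's predictions stay small.

**Lemma 11.** *If $\mu=\min\{d,1/\nu\}\ge16$, then $R_T^*\gtrsim\min\{T,\ UT,\ U\sqrt{T\log\mu}\}$.*

*Proof.* Let $J=\min\{T,\lfloor\frac14\log_2\mu\rfloor\}$, $k=\lfloor T/J\rfloor$ and $d_j=d_0/2^j$. Then $d_J\ge d/(2\mu^{1/4})\ge4$, and

$$
D(d_J)\ge\frac D{4\sqrt\mu}\ge\frac{D\nu\sqrt\mu}4\ge U\sqrt T. \tag{7}
$$

Start with $V_0=\mathbb R^{d_0}$. Each phase $j=0,\dots,J-1$ lasts $k$ rounds and proceeds as follows.

1. Draw a uniformly random orthonormal basis of $V_j$. In the vector problem, draw a uniformly random ordering of its coordinates instead.
2. Cycle through the design of order $d_j$, written in this basis and extended by zero outside $V_j$.
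3. Let $S_j=\sum_ty_tx_t$, summed over the phase. Let $V_{j+1}$ be spanned by eigenvectors for the $d_j/2$ largest eigenvalues of $S_j$ on $V_j$. Break ties by a fixed rule in the chosen basis, and use coordinate vectors in the vector problem.

Let $W_j$ be the projector onto $V_j$ divided by $d_j$, and let $W=W_J$. Then $\|W\|_1=1$ and $\|W\|_2^2=1/d_J$.

Condition on the history up to the end of phase $j$. The law of $W$ is then invariant under the orthogonal group of $V_{j+1}$, or under its coordinate permutations in the vector problem. These groups act irreducibly on the traceless symmetric matrices and on the traceless diagonal matrices, respectively. Hence $W$ has conditional mean $W_{j+1}$, and $W-W_{j+1}$ is isotropic in a space of dimension at least $D(d_{j+1})/2$.

A feature $x_t$ of phase $j$, compressed to $V_{j+1}$, has squared Frobenius norm at most $d_{j+1}$. The conditional variance of $\langle W,x_t\rangle$ is therefore at most

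$$
\frac{2d_{j+1}}{d_J\,D(d_{j+1})}\le\frac2{D(d_J)}. \tag{8}
$$

*The linear term.* Averaging over the labels gives $\mathbb E\operatorname{tr}S_j^2=kd_j$ and $\mathbb E\operatorname{tr}S_j^4\le3k^2d_j$. By Hölder's inequality, $\mathbb E\|S_j\|_1\ge d_j\sqrt{k/3}$.

Let $\lambda_i$ be the eigenvalues of $S_j$ on $V_j$, let $\lambda_*$ be a median, and let $\sigma$ be the sum of the larger half. The eigenvalues sum to zero, so $\sum_i|\lambda_i-\lambda_*|=2\sigma$ and $d_j|\lambda_*|\le2\sigma$. Thus $\|S_j\|_1\le4\sigma$, and

$$
\mathbb E\langle W,S_j\rangle=\mathbb E\,\sigma/d_{j+1}\ge\tfrac12\sqrt{k/3}.
$$

*The quadratic term.* Each design matrix is used at most $\lceil2k/D(d_j)\rceil$ times in phase $j$. By Bessel's inequality, the sum of $\langle W_{j+1},E\rangle^2$ over the design is at most $d_j\|W_{j+1}\|_2^2=2$. Together with (8), this gives

$$
\mathbb E\sum_{t\in\text{phase }j}\langle W,x_t\rangle^2\le2\Big\lceil\frac{2k}{D(d_j)}\Big\rceil+\frac{2k}{D(d_J)}\le2+\frac{4k}{D(d_J)} .
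$$

Now use the comparator $\rho W$ in (6), with $\rho=\min\{U,\ \sqrt k/16,\ D(d_J)/(32\sqrt k)\}$. Since $Jk\ge T/2$,

$$
R_T^*\ge J\rho\Big(\sqrt{k/3}-\frac{\sqrt k}4\Big)\gtrsim\min\big\{U\sqrt{TJ},\ T,\ J\,D(d_J)\big\}.
$$

By (7), the third term is at least the first. Finally, $J\gtrsim\min\{T,\log\mu\}$. ∎

*Proof of the lower bound in Theorem 1.* If $\min\{d,1/\nu\}\ge16$, apply Lemma 11. Otherwise $U\sqrt T\,\psi_d(\nu)\lesssim D\log(1+\nu)$, and Lemma 10 applies. ∎

## 6 Exp-Concave Losses and Quantum States

In the two problems below, the learner must commit to a point of the domain before it sees the loss.

**Corollary 12 (Exp-Concave Regret).** *Let $d\ge2$ and $0<a\le1/2$. Consider online convex optimization on the unit $\ell_1$ ball or the unit trace-norm ball, with differentiable $a$-exp-concave losses satisfying $\|\nabla\ell_t\|_\infty\le1$. The minimax regret has order*

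$$
\min\{T,\ \sqrt T\,\psi_d(a\sqrt T/D)\},
$$

*and SEU attains it.*

*Proof.* Let $s=\langle\nabla\ell_t(w),w-u\rangle$, so that $|as|\le1$. Concavity of $e^{-a\ell_t}$ gives

$$
\ell_t(w)-\ell_t(u)\le a^{-1}\log(1+as)\le s-as^2/4. \tag{9}
$$

Run SEU with $\alpha=a/2$ on the lifted gradients, and play $w(Z_t)$. The regret is at most $\mathrm{CR}_T$, which is bounded by $2T$ and by Theorem 9.

Conversely, let $U=2a$. The losses $(U\langle w,x_t\rangle-y_t)^2/(4U)$ satisfy the assumptions, so Theorem 1 gives the lower bound. ∎

In online learning of quantum states, the learner chooses a density matrix $\omega_t$ on $\mathbb C^d$. It then sees a measurement $0\preceq E_t\preceq I$ and a value $y_t\in[0,1]$, and loses $(\operatorname{tr}(E_t\omega_t)-y_t)^2$. Regret is measured against the best fixed density matrix.

**Corollary 13 (Quantum States).** *For all $d\ge4$ and $T\ge1$, the minimax regret has order*

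$$
\min\{T,\ \sqrt T\,\psi_d(\sqrt T/d^2)\},
$$

*and it is attained with $\operatorname{poly}(d,\log T)$ operations per round.*

*Proof.* Represent a Hermitian matrix $A+iB$ by the real symmetric matrix $\left(\begin{smallmatrix}A&-B\\B&A\end{smallmatrix}\right)$, with an extra factor $1/2$ for states. This preserves $\operatorname{tr}(E\omega)$ and $\|E\|_\infty$. It maps the states onto a closed convex set $K\subseteq K_0$, with $b=n=2d$. Half the loss is $\frac12$-exp-concave and has gradients of spectral norm at most $1$. The upper bound follows from (9) and Theorem 9.

For the lower bound, take the matrix problem in dimension $\lfloor d/2\rfloor$ with $U=1$. Present the example $(x,y)$ as the measurement $(I+\tilde x)/2$ and the value $(1+y)/2$, padding $\tilde x$ with zeros if $d$ is odd. A state $\omega$ then loses $\frac14(\operatorname{tr}(\tilde x\omega)-y)^2$. Every comparator $w(Z)$ is realized by a state: since $\tilde x$ is traceless, we may add a multiple of $I$ to $Z$ to make its trace one. Theorem 1 now gives the claim. ∎

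## 7 Discussion

One convex program per round suffices for minimax regret on the $\ell_1$ ball, the trace-norm ball and the set of quantum states. The gain over earlier efficient methods is logarithmic, and the lower bounds show that only constant factors remain. The vector and matrix problems have the same rate for short horizons and then separate: for $U=1$, the factor $\sqrt{\log d}$ fades near $T=d^2$ for vectors and only near $T=d^4$ for matrices.

We assumed that $T$ and $U$ are known, and we did not optimize constants. A round of SEU also costs far more than a multiplicative update. It remains to find out whether the optimal rate can be reached in nearly linear time per round, and to determine the rate for rectangular matrices with very unequal sides.
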